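\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Sine}{\mathcal S}
\newcommand{\gd}{g^\delta}
\newcommand{\fad}{f^\delta_\alpha}
\newcommand{\bast}{b_{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem*{fact}{Fact}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{de}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{xmpl}{Example}

\title[Extremal kernels for deconvolution]{Lower bounds and extremal kernels for deconvolution under weighted white noise}
\author{Claude}
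\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Math\'e, Nair and Hofmann bounded the error of regularized multiplication equations under white noise by an integral of the decreasing rearrangement $\bast$ of the multiplier. We determine how far this bound can be improved in their deconvolution problem. The noise is $w\,dW$ with $w(t)^2\asymp(1+\abs t)^{-1-2p}$. The kernel is even, non-increasing on the half-line and $O(\abs t^{-\beta})$, and its Fourier transform is positive almost everywhere. If $\bast$ decays like $t^{-m}$, then no method gains more, up to constants, than the factor $\min\{1,t\,\bast(t)\}^{2p/\beta}$ under the integral. For $m\le1$ the original bound is therefore of optimal order for every such kernel. For $m>1$ and $\beta>1$ we construct kernels that achieve the full gain under all source conditions. An integral test decides which regularly decaying rearrangements are compatible with an error proportional to the noise level. In particular, for $p>1$ there is a kernel with $\bast(t)\asymp e^{-t^2}$, as in the backward heat equation, for which every square integrable solution is recovered with such an error.
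\end{abstract}
\maketitle

\section{Introduction, background}\label{sec:intro}

We consider the convolution equation $r*x=y$ for a real function $x\in L^2(\R)$, with data
\begin{equation}\label{eq:conv}
 y^\delta(t)\,dt=(r*x)(t)\,dt+\delta\,w(t)\,dW_t,\quad t\in\R.
\end{equation}
Here $W$ is a two-sided Brownian motion, the weight $w$ has unit norm in $L^2(\R)$, and $\delta>0$ is the noise level. The kernel $r$ is integrable, even, and non-increasing on $(0,\infty)$. Its Fourier transform $b(s)=\hat r(s)=\int e^{-ist}r(t)\,dt$ is assumed to be positive almost everywhere. Since all functions in~\eqref{eq:conv} are real, only positive frequencies matter. With $f:=\hat x$ we obtain the multiplication equation
\begin{equation}\label{eq:mult}
 \gd(s)=b(s)f(s)+\delta\xi(s),\qquad \xi(s):=\int_\R e^{-ist}w(t)\,dW_t,
\end{equation}
on $S=(0,\infty)$ with Lebesgue measure $\lambda$. We write $\norm\cdot$ for the norm of the complex space $L^2(S)$.

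This is a principal example in the theory of Math\'e, Nair and Hofmann~\cite[\S~4.1]{MNH}. Let $\bast$ be the decreasing rearrangement of $b$ on $S$. Let $\varphi$ be an index function, that is, continuous and strictly increasing with $\varphi(0)=0$.

\begin{fact}[{cf.~\cite[Proposition~4]{MNH}}]
If $f=\varphi(b)v$ with $\norm v\le1$, then spectral cut-off at level $\alpha$ has mean square error at most
\begin{equation}\label{eq:MNH}
 \varphi(\alpha)^2+\delta^2D(\alpha)^2,\qquad
 D(\alpha)^2:=\int_{\set{\bast>\alpha}}\frac{dt}{\bast(t)^2}.
\end{equation}
\end{fact}

The function $D$ is called the statistical effective ill-posedness. It depends on $b$ only through $\bast$, in line with the view of~\cite[\S~2.1]{MNH} that the position of the zeros of $b$ has no bearing on ill-posedness. No lower bound for~\eqref{eq:conv} is given there. We ask how small the error of the best method can be when $\bast$ is prescribed up to constant factors.

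Suppose that $w(t)^2\asymp(1+\abs t)^{-1-2p}$ and $r(t)=O(\abs t^{-\beta})$, and put $\theta=p/\beta$. The answer is obtained by replacing $D(\alpha)^2$ with
\begin{equation}\label{eq:answer}
 \int_{\set{\bast>\alpha}}\frac{\min\set{1,t\,\bast(t)}^{2\theta}}{\bast(t)^2}\,dt .
\end{equation}
Our results are as follows; regular decay is made precise in Definition~\ref{de:profile}.
\begin{itemize}
\item If $\bast$ decays regularly at a power rate, then~\eqref{eq:answer} gives a lower bound for every kernel and every method, linear or not (Theorem~\ref{thm:lower}). Nothing further is assumed about the zeros or the oscillation of $b$.
\item If $\beta>1$, then for every regular decay faster than some power $t^{-m}$, $m>1$, there is a kernel for which~\eqref{eq:answer} gives an upper bound, for all index functions (Theorem~\ref{thm:upper}).
\item An error of order $\delta$ requires $\int_0^\infty t^{2\theta}\bast(t)^{2\theta-2}\,dt<\infty$. For regular decay and $\beta>1$ this condition also suffices for the existence of a kernel with such an error, uniformly on all of $L^2$ (Theorem~\ref{thm:test}).
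\end{itemize}
For decay faster than every power we prove the second and the third statement, but we do not claim a lower bound of the exact order~\eqref{eq:answer}.

The form of~\eqref{eq:answer} has a simple explanation. At a zero of $b$ the data consist of noise alone. If the zeros have spacing $h$, then interpolation predicts $\xi$ between them with an error of order $h^p$. On the other hand, monotonicity and decay of $r$ make the function $s\,b(s)$ smooth of order $\beta$. Where this function has amplitude $A\le1$, it cannot oscillate on a scale below $A^{1/\beta}$. The main work is to reach this scale while keeping $r$ monotone and $b$ non-negative.

Statistical problems in multiplication form were studied in~\cite{Cav,BHMR}, and~\cite{BHMR} contains upper bounds in terms of the distribution function of the multiplier. Rearrangements and distribution functions serve as measures of ill-posedness in~\cite{HF,WH}. In density deconvolution, the classical lower bounds~\cite{Fan} assume pointwise bounds on the multiplier and its derivatives. The closest work on multipliers with zeros is~\cite{HM,BG}. It gives conditions under which periodic zeros slow down the standard rate or leave it unchanged, and the moment conditions in~\cite{BG} play a role similar to that of our exponent~$p$. The idea of reading off noise at frequencies which carry no signal is known from error correction~\cite{Wolf}.

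Section~\ref{sec:aux} fixes the assumptions, describes the local behavior of multipliers, and constructs the extremal kernels. The three theorems are proved in Section~\ref{sec:error}. In Section~\ref{sec:examples} we apply them to power-type decay and compare with the final value problem for the heat equation.

\section{Notation and auxiliary results}\label{sec:aux}

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $\delta$, $\alpha$, $\varphi$, $f$ or a running index. We write $F\asymp G$ if $cG\le F\le CG$, and $\abs Q$ for the length of an interval $Q$.

\subsection{Noise, kernels and the error criterion}

The following assumption is in force throughout.

\begin{ass}\label{ass:w}
There is $p>0$ such that $w(t)^2\asymp(1+\abs t)^{-1-2p}$ for $t\in\R$.
\end{ass}

By Kolmogorov's criterion the Gaussian process $\xi$ has a continuous version, which is continuously differentiable if $p>1$. We always use this version.

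\begin{de}[kernel classes]
For $\beta\ge1$ let $\K_\beta$ be the class of even, non-negative functions $r\in L^1(\R)$ which are non-increasing on $(0,\infty)$, satisfy $r(t)=O(t^{-\beta})$ as $t\to\infty$, and have $\hat r>0$ almost everywhere.
\end{de}

Since $t\,r(t)\le\int_0^tr$, the class $\K_1$ contains all kernels admitted in Section~\ref{sec:intro}.

\begin{rem}
Two statements in~\cite[\S~4.1.1]{MNH} need care, although neither enters the proof of~\eqref{eq:MNH}. First, positivity of $\hat r$ has to be assumed, as the box kernel shows. Second, $\xi$ is centered with unit variance, hence white in the sense of~\cite[Definition~5]{MNH}, but it is not uncorrelated. Its covariance function is the Fourier transform of $w^2$.
\end{rem}

A \emph{method} is any measurable map $T$ from the data to $L^2(S)$. It may depend on $b$, $w$, $\delta$ and $\varphi$. The minimax error is
$$
 e(\varphi,\delta):=\inf_T\ \sup_{f=\varphi(b)v,\ \norm v\le1}\bigl(\E\|T(\gd)-f\|^2\bigr)^{1/2}.
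$$

\subsection{Decay of the rearrangement}

\begin{de}[regular profile]\label{de:profile}
Let $B\colon[0,\infty)\to(0,1]$ be a decreasing bijection with inverse $d$. We call $B$ a regular profile of index $\rho\ge0$ if the function $\ell(a):=-a\,d'(a)$ is positive and continuous on $(0,1)$, and
$$
 \lim_{a\to0}\frac{\ell(ua)}{\ell(a)}=u^{-\rho},\quad u>0.
$$
\end{de}

\begin{xmpl}
The profile $(1+t)^{-m}$, $m>0$, has index $1/m$. The profiles $e^{-t}$ and $e^{-t^2}$ have index zero.
\end{xmpl}

We use standard facts on regular variation~\cite[\S~1.5]{BGT}. The above limit is locally uniform in $u$, the function $d$ varies regularly at zero with exponent $-\rho$, and $\ell(a)/d(a)\to\rho$ as $a\to0$.

\begin{de}[reduced effective ill-posedness]
For a regular profile $B$, $\theta\ge0$ and $0<\alpha<1$ we let
$$
 D_\theta(\alpha)^2:=\int_{\set{B>\alpha}}\frac{\min\set{1,tB(t)}^{2\theta}}{B(t)^2}\,dt=\int_\alpha^1V(a)\,\frac{da}a,
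$$
where $V(a):=\min\set{1,a\,d(a)}^{2\theta}a^{-2}\ell(a)$.
\end{de}

The function $V$ varies regularly at zero with exponent $2\theta(1-\rho)_+-2-\rho$. For small $\alpha$ this gives
\begin{equation}\label{eq:doubling}
 V(\alpha)\le CD_\theta(\alpha)^2,\qquad D_\theta(\alpha/2)\le CD_\theta(\alpha).
\end{equation}
Hence, if $\bast\asymp B$, then $D_\theta(\alpha)^2$ has the order~\eqref{eq:answer} as $\alpha\to0$, and $D_0$ has the order of $D$.

\subsection{Local behavior of the multiplier}

The first lemma limits the oscillation of any multiplier from our class.

\begin{lem}\label{lem:tiling}
Let $r\in\K_\beta$, $\beta\ge1$. Up to a null set, $[1,\infty)$ is a disjoint union of intervals $Q$ of length at most one with the following properties. If $\bar b$ denotes the function which equals $\sup_Qb$ on each $Q$, then
\begin{enumerate}
\item[(i)] $\abs Q\ge c\min\{1,s\,\bar b(s)\}^{1/\beta}$ for all $s\in Q$;
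\item[(ii)] $Q$ contains an open interval $Q'$ with $\abs{Q'}\ge c\abs Q$ on which $b\ge\bar b/8$.
\end{enumerate}
\end{lem}

\begin{proof}
There is a measure $\mu$ on $(0,\infty)$ with $r(t)=\mu((\abs t,\infty))$ almost everywhere, and $\int u\,d\mu(u)<\infty$. By Fubini's theorem,
$$
 G(s):=s\,b(s)=2\int_0^\infty\sin(us)\,d\mu(u).
$$
Fix an integer $n>\beta$, and let $0<h\le1$. The part of this expression with $u>1/h$ is bounded by $2r(1/h)\le Ch^\beta$. The $n$th derivative of the remaining part is bounded by
$$
 2\int_{(0,1/h]}u^n\,d\mu(u)\le2n\int_0^{1/h}t^{n-1}r(t)\,dt\le Ch^{\beta-n}.
$$
By Taylor's formula there is thus a constant $C_1$ such that, on each interval $Q$ with $\abs Q\le1$, some polynomial $P$ of degree less than $n$ satisfies $\abs{G-P}\le C_1\abs Q^\beta$.

Call a dyadic interval $Q\subset[1,\infty)$ with $\abs Q\le1$ good if
$$
 M_Q:=\sup_QG\ge4C_1\abs Q^\beta.
$$
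Every point with $b>0$ lies in a good interval. So the maximal good intervals are disjoint and cover $[1,\infty)$ up to a null set. Let $Q$ be one of them. Since $s$ varies by a factor of at most two on $Q$, we have $M_Q\ge s\,\bar b(s)/2$ for $s\in Q$. Either $\abs Q=1$, or the parent of $Q$ is not good and $M_Q<4C_1(2\abs Q)^\beta$. This proves~(i).

On $Q$ we have $\abs{G-P}\le M_Q/4$ and $\abs P\le5M_Q/4$. Markov's inequality for polynomials gives $\abs{P'}\le5n^2M_Q/(2\abs Q)$. Let $G$ attain the value $M_Q$ at a point $s_0$ of the closure of $Q$. For $s\in Q$ with $\abs{s-s_0}\le\abs Q/(10n^2)$ we get $G(s)\ge M_Q/4$, and hence $b(s)\ge\bar b(s)/8$.
\end{proof}

\subsection{Extremal kernels}\label{sec:construction}

We now show that the scale in Lemma~\ref{lem:tiling}(i) can be reached. The building block is a monotone kernel whose Fourier transform has the zeros of $1+\sin s$ on an arbitrarily long frequency band.

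\begin{lem}\label{lem:block}
Fix $\eps>0$ and an integer $M\ge2$. For $3\le\Lambda_0\le\Lambda$ there are an even function $k\ge0$, non-increasing on $(0,\infty)$, and a function $\Gamma$ such that, with constants depending only on $\eps$ and $M$,
\begin{enumerate}
\item[(i)] $\int k\le C$, and $k(t)\le C\min\{t^{-1},t^{-M}\}$ for $t>0$;
\item[(ii)] $\hat k>0$ on $[0,2]$, and $s\,\hat k(s)=\Gamma(s)(1+\sin s)$ for $s\ge2$;
\item[(iii)] $0\le\Gamma\le C$, $\Gamma=0$ on $[\Lambda,\infty)$, and
$$
 \Gamma(s)\ge c\min\set{\frac{\Lambda-s}{\Lambda_0},\frac{\Lambda_0}{\Lambda-s}}^\eps,\quad 0\le s\le\Lambda-\tfrac12.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Call a function unimodal if it is even, non-negative and non-increasing on $(0,\infty)$. Convolution preserves this property. Fix a smooth unimodal function $\Delta$ which is positive exactly on $(-1,1)$ and has $\hat\Delta\ge0$, for instance the convolution square of a smooth unimodal bump.

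\emph{Step 1: the amplitude $\Gamma$.} For $\tau\in\{\Lambda,\Lambda/2,\Lambda/4,\dots\}$ with $\tau\ge1/2$ put
$$
 \Delta_\tau(s):=2\Delta\Bigl(\frac s\tau\Bigr)+\Delta\Bigl(\frac{s-\Lambda+\tau}\tau\Bigr)+\Delta\Bigl(\frac{s+\Lambda-\tau}\tau\Bigr).
$$
This function is even and supported in $[-\Lambda,\Lambda]$. It is at least $\Delta(1/2)$ where $\tau/2\le\Lambda-s\le\tau$. Its Fourier transform $2\tau\hat\Delta(\tau u)\bigl(1+\cos((\Lambda-\tau)u)\bigr)$ is non-negative. With a constant $A_1>0$ let
$$
 \Gamma(s):=A_1\Delta(s/\Lambda)+\sum_\tau\min\set{\tau/\Lambda_0,\Lambda_0/\tau}^\eps\Delta_\tau(s).
$$
The coefficients have a bounded sum. Therefore~(iii) holds, $\hat\Gamma\ge0$, and $\|\Gamma^{(n)}\|_{L^1}\le C_n$ for every $n\ge1$.

For smooth $F$ supported in $[-\Lambda,\Lambda]$ and $u>0$ we write
$$
 \Sine F(u):=\int_0^\infty F(s)\sin(us)\,ds=-\int_0^\Lambda F'(s)\,\frac{1-\cos us}u\,ds .
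$$
With $\omega(u):=\min\{\Lambda^2u,1/u\}$ we have $\abs{\Sine F}\le2\|F'\|_{L^1}\omega$. The function $z\mapsto\int_0^1(-\Delta'(s))(1-\cos zs)\,ds$ is positive for $z>0$, behaves like a multiple of $z^2$ at zero, and tends to $\Delta(0)$ at infinity. Thus $\Sine[\Delta(\cdot/\Lambda)]\ge c\,\omega$. We can therefore fix $A_1$, depending only on $\eps$, so that
\begin{equation}\label{eq:sine}
 \Sine\Gamma\ge\omega.
\end{equation}

\emph{Step 2: an almost monotone kernel.} Let $\chi$ be smooth and odd, non-negative on $[0,1]$, and equal to one on $[1,\infty)$. Let $k_1$ be the even Schwartz function with $\hat k_1(s)=\Gamma(s)(\chi(s)+\sin s)/s$. Note that $\hat k_1\ge0$. Fourier inversion gives
\begin{equation}\label{eq:k1}
 -\pi k_1'(u)=\Sine[\Gamma\chi](u)+\tfrac14\bigl(\hat\Gamma(1-u)-\hat\Gamma(1+u)\bigr).
\end{equation}
Repeated integration by parts shows that $\abs{\Sine[\Gamma\chi](u)}$ and $\hat\Gamma(u)$ are at most $C\abs u^{-M-1}$. As $\hat\Gamma(1-u)\ge0$, it follows that
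$$
 -k_1'(u)\ge-Cu^{-M-1}\quad(u\ge\tfrac12),\qquad \abs{k_1'(u)}\le Cu^{-M-1}\quad(u\ge2).
$$
Now let $0<u\le1/2$. From~\eqref{eq:sine} we get $\Sine[\Gamma\chi](u)\ge\omega(u)-Cu$. On $[1/2,3/2]$ we have $\hat\Gamma\le C$ and $|\hat\Gamma'|\le2\|(s\Gamma)'\|_{L^1}\le C\Lambda$. So the last term in~\eqref{eq:k1} is bounded in modulus by
$$
 C\min\set{1,\Lambda u}=C\sqrt{u\,\omega(u)}\le\omega(u)+C^2u .
$$
Altogether,
\begin{equation}\label{eq:defect}
 -k_1'(u)\ge-Cu(1+u)^{-M-2},\quad u>0.
\end{equation}

\emph{Step 3: a correction at low frequencies.} The Schwartz function $t\mapsto\int_t^\infty u\hat\Delta(u)\,du$ is unimodal, and its Fourier transform has compact support. Let $q$ be its convolution square, dilated so that the largest point of the support of $\hat q$ is $2$. Then $q$ is unimodal and $\hat q\ge0$, whence $q''(0)<0$. Put $k_0(t):=\int_1^\infty q(t/z)z^{-M-1}\,dz$. Then
$$
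 -k_0'(u)=u^{-M-1}\int_0^u(-q'(z))z^M\,dz\asymp u(1+u)^{-M-2},\quad u>0.
$$
Moreover, $\hat k_0(s)=\int_1^\infty\hat q(zs)z^{-M}\,dz$ is positive for $\abs s<2$ and zero otherwise.

By~\eqref{eq:defect}, the function $k:=k_1+A_2k_0$ is non-increasing on $(0,\infty)$ for a large constant $A_2$. It tends to zero at infinity, so it is non-negative. Property~(ii) holds by construction, since $\Gamma(2)>0$. We have $\int k=\hat k(0)\le C$, which implies $k(t)\le C/t$. The bounds on $k_1'$ and $k_0'$ give $k(t)\le Ct^{-M}$ for $t\ge2$. This proves~(i).
\end{proof}

We superpose such blocks on a sequence of scales. Let $\beta>1$, and let $B$ be a regular profile of index $\rho<1$. Fix an integer $M>\beta$. Fix $\eps\in(0,1/4]$, with $\beta+\eps<3/2$ in case $\beta<3/2$, and let $\kappa_0:=\min\set{2,\beta+\eps}$. Put
$$
 N_j:=5^j,\qquad h_j:=2\pi/N_j,\qquad Z_j:=\set{s:\ \sin(N_js)=-1}.
$$
The set $Z_j$ is an arithmetic progression with step $h_j$, and $Z_j\subset Z_{j+1}$ because $5\equiv1\pmod4$.

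The derivative of $\log(a\,d(a))$ with respect to $\log a$ tends to $1-\rho>0$ as $a\to0$. For large $j$ we may therefore define numbers $a_j\downarrow0$ by
\begin{equation}\label{eq:aj}
 a_j\,d(a_j)=N_j^{-\beta},
\end{equation}
and $a_{j+1}/a_j$ converges to a limit in $(0,1)$. Consequently $d(a_j)-d(a_{j-1})\asymp\ell(a_j)$, and $\ell(a_{j+1})/\ell(a_j)$ converges to a limit which is at least one. In particular, $h_j=o(\ell(a_j))$.

Let $j_0$ be large. For $j\ge j_0$ let $L_j$ be the largest point of $Z_j$ not exceeding $d(a_j)$. Set $L_{j_0-1}:=2/N_{j_0}$ and $I_j:=[L_{j-1},L_j)$. By the preceding observations we have, for $j\ge j_0$,
$$
 d(a_{j-1})\le L_j\le d(a_j),\qquad h_j\le\abs{I_j}\asymp\ell(a_j),\qquad s\asymp d(a_j)\ \text{ on } I_j.
$$
Moreover, for every $\eta>0$,
\begin{equation}\label{eq:growth}
 \abs{I_j}\le C_\eta e^{\eta(i-j)}\abs{I_i},\quad j_0\le j\le i.
\end{equation}
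We describe the position of $s\in I_j$ by
$$
 X(s):=\frac{\dist(s,Z_j)}{h_j}\in[0,\tfrac12],\qquad Y(s):=\frac{L_j-s+h_j}{\abs{I_j}}\in(0,2].
$$
On the $n$th cell of $Z_j$ to the left of $L_j$ we have $Y\ge nh_j/\abs{I_j}$. Summation over the cells which meet $I_j$ gives
\begin{equation}\label{eq:average}
 \int_{I_j}Y^{-1/2}X^{-u}\,ds\le C_u\abs{I_j},\quad u<1.
\end{equation}

Let $k^{(j)}$ and $\Gamma_j$ be the functions from Lemma~\ref{lem:block} for $\Lambda=N_jL_j$ and $\Lambda_0=N_j\abs{I_j}$. The \emph{extremal kernel} for $B$ and $\beta$ is
\begin{equation}\label{eq:kernel}
 r(t):=\sum_{j\ge j_0}N_j^{-\beta}k^{(j)}(t/N_j).
\end{equation}

\begin{prop}\label{prop:kernel}
The kernel~\eqref{eq:kernel} belongs to $\K_\beta$, and $b=\hat r$ has the following properties.
\begin{enumerate}
\item[(i)] $b\ge c$ on $[0,L_{j_0-1}]$, and $c\,a_jY^\eps X^{\kappa_0}\le b\le Ca_j$ on $I_j$.
\item[(ii)] If $z\in Z_j$ and $z\ge L_{j-1}$, then $b(z+\eta)\le C\eta^{\min\{\beta,3/2\}}$ for $0\le\eta\le1$.
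\item[(iii)] $\bast\asymp B$.
\end{enumerate}
\end{prop}

\begin{proof}
Each summand in~\eqref{eq:kernel} is unimodal and has a non-negative Fourier transform. Since $1<\beta<M$, Lemma~\ref{lem:block}(i) shows that $\int r\le C\sum_jN_j^{1-\beta}<\infty$ and
$$
 r(t)\le C\sum_jN_j^{-\beta}\min\set{N_j/t,(N_j/t)^M}\le Ct^{-\beta}.
$$
Positivity of $b$ almost everywhere will follow from~(i). The first summand alone gives $b\ge c$ on $[0,L_{j_0-1}]$. For $s\ge L_{j-1}$ we have
\begin{equation}\label{eq:series}
 s\,b(s)=\sum_{i\ge j}N_i^{-\beta}\,\Gamma_i(N_is)\,(1+\sin N_is).
\end{equation}
At $s=z+\eta$ as in~(ii), the right-hand side is at most $C\sum_iN_i^{-\beta}\min\{1,N_i^2\eta^2\}$, because the sets $Z_i$ are nested. This proves~(ii).

Let $s\in I_j$. By~\eqref{eq:aj} we have $N_j^{-\beta}/s\asymp a_j$, and the upper bound in~(i) follows. For the lower bound we use
$$
 1+\sin N_is=1-\cos(2\pi5^{i-j}X)\ge8\,(5^{i-j}X)^2\quad\text{if } i\ge j,\ 5^{i-j}X\le\tfrac12 .
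$$
Suppose first that $X\ge1/10$. As $L_j\in Z_j$, we have $L_j-s\ge h_j/10$, so that $N_j(L_j-s)>1/2$. Lemma~\ref{lem:block}(iii) gives $\Gamma_j(N_js)\ge cY^\eps$, and the term $i=j$ in~\eqref{eq:series} yields $b(s)\ge c\,a_jY^\eps$.

Suppose next that $0<X<1/10$. For $i>j$ we have $1\le(L_i-s)/\abs{I_i}\le C5^{i-j}$ by~\eqref{eq:growth}, and hence $\Gamma_i(N_is)\ge c\,5^{-\eps(i-j)}$. The term $i=j+1$ yields $b(s)\ge c\,a_jX^2$. The term with $1/10<5^{i-j}X\le1/2$ yields $b(s)\ge c\,a_jX^{\beta+\eps}$. As $Y\le2$, this proves~(i).

On $I_j$ we have $a_j\le B$. Thus $b\le CB$, and $\bast\le CB$. Conversely, (i) and~\eqref{eq:average} give $\int_{I_j}(a_j/b)^{1/4}\,ds\le C\abs{I_j}$. Let $c_0>0$ be small. By Chebyshev's inequality, the geometric decay of $a_j$, and~\eqref{eq:growth},
$$
 \lambda\bigl(\set{s<L_i:\ b(s)\le c_0a_i}\bigr)\le Cc_0^{1/4}\sum_{j=j_0}^i\Bigl(\frac{a_i}{a_j}\Bigr)^{1/4}\abs{I_j}\le\abs{I_i}
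$$
for all $i\ge j_0$. Hence $\lambda(b>c_0a_i)\ge L_{i-1}$, and $\bast\ge c_0a_i$ on $[0,L_{i-1})$. For large $i$ we have $B\le a_{i-3}\le Ca_i$ on $I_{i-1}$. Therefore $\bast\ge cB$.
\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Bounding the error from below}

We begin with an application of Assouad's method, see~\cite[Chapt.~2]{Tsy}. It is valid for~\eqref{eq:mult} with any bounded measurable multiplier $b\ge0$.

\begin{lem}\label{lem:assouad}
Let $Q_1,Q_2,\dots\subset S$ be disjoint open intervals of length at most one on which $b\ge\alpha>0$. Then, with $c$ depending only on $w$,
$$
 e(\varphi,\delta)^2\ge c\min\Bigl\{\varphi(\alpha)^2,\ \delta^2\sum_n\abs{Q_n}^{2p+1}\bigl(\sup_{Q_n}b\bigr)^{-2}\Bigr\}.
$$
\end{lem}

\begin{proof}
It suffices to treat finitely many intervals. Fix a real $\psi\in C_c^\infty(0,1)$ of unit norm. For $Q_n=(s_n,s_n+h)$ let
$$
 \psi_n(s):=h^p\psi\Bigl(\frac{s-s_n}h\Bigr),\qquad u_n(t):=\frac1\pi\int_S\psi_n(s)\cos(st)\,ds.
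$$
Then $u_n$ is real, $\hat u_n=\psi_n$ on $S$, and $\abs{u_n(t)}\le h^{p+1}|\hat\psi(ht)|$. By Assumption~\ref{ass:w} and $h\le1$,
\begin{equation}\label{eq:CM}
 \int_\R\frac{u_n^2}{w^2}\,dt\le C\int_\R|\hat\psi(t)|^2(1+\abs t)^{2p+1}\,dt=:C_2 .
\end{equation}
Put $\Sigma:=\sum_n\norm{\psi_n/b}^2$, which is at least the sum in the assertion, and let $\tau:=\min\{\delta,\varphi(\alpha)\Sigma^{-1/2}\}$. The functions $f=\tau\sum_n\pm\psi_n/b$ have norm at most $\varphi(\alpha)$ and vanish where $b<\alpha$. So they obey the source condition.

Let $f_+,f_-$ be two of these functions which differ only in the $n$th sign, and let $P_+,P_-$ be the laws of the data. One passes from $P_-$ to $P_+$ by adding the drift $2\tau u_n/(\delta w)$ to $W$. By the Cameron--Martin formula and~\eqref{eq:CM}, the Kullback--Leibler divergence is at most $2C_2$. Hence $\int\min\{dP_+,dP_-\}\ge\frac12e^{-2C_2}$, see~\cite[Lemma~2.6]{Tsy}. For every method $T$ it follows that
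\begin{align*}
 \sum_\pm\E_\pm\norm{T-f_\pm}_{L^2(Q_n)}^2&\ge\tfrac12\norm{f_+-f_-}^2\int\min\{dP_+,dP_-\}\\
 &\ge e^{-2C_2}\tau^2\norm{\psi_n/b}^2 .
\end{align*}
Averaging over all signs and summing over $n$ gives $e(\varphi,\delta)^2\ge c\tau^2\Sigma$.
\end{proof}

Let $r\in\K_\beta$ and $\theta=p/\beta$. We apply Lemma~\ref{lem:assouad} to those intervals $Q'$ from Lemma~\ref{lem:tiling} on which $\bar b>8\alpha$. This gives, for every $\alpha>0$,
\begin{equation}\label{eq:general}
 e(\varphi,\delta)^2\ge c\min\set{\varphi(\alpha)^2,\ \delta^2\int_{\{\bar b>8\alpha\}}\frac{\min\{1,s\,\bar b(s)\}^{2\theta}}{\bar b(s)^2}\,ds}.
\end{equation}
It remains to express this bound through the rearrangement.

\begin{thm}\label{thm:lower}
Suppose that Assumption~\ref{ass:w} holds. Let $\beta\ge1$ and $\theta=p/\beta$. Let $r\in\K_\beta$ satisfy $\bast\asymp B$ for a regular profile $B$ of index $\rho>0$. Then there are $c,\alpha_0>0$ such that
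$$
 e(\varphi,\delta)\ge c\min\set{\varphi(\alpha),\,\delta D_\theta(\alpha)}
$$
for all index functions $\varphi$, all $\delta>0$ and all $0<\alpha\le\alpha_0$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:tiling} shows that $\lambda(b>a)-1\le\lambda(\bar b>a)\le C\lambda(b>a/8)$. Since $\bast\asymp B$ and $d$ varies regularly, there are $c_1,c_2>0$ with
$$
 c_1d(a)\le\lambda(\bar b>a)\le c_2d(a)
$$
for small $a$. As $\rho>0$, we can fix $K>1$ with $c_2K^{-\rho}<c_1/2$. For $a$ below some $\bar a>0$, the set $\{a<\bar b\le Ka\}$ then has measure at least $c_1d(a)/2$. At least half of it lies in $\set{s\ge c_1d(a)/4}$. Using $\ell\le Cd$, we see that the integral over this set of the integrand in~\eqref{eq:general} is at least
$$
 c\,d(a)\min\set{1,a\,d(a)}^{2\theta}a^{-2}\ge cV(a)\ge c\int_a^{Ka}V(u)\,\frac{du}u .
$$
We sum over $a=8\alpha K^i\le\bar a$, $i\ge0$. The integral in~\eqref{eq:general} is thus at least $c\int_{8\alpha}^{\bar a}V(u)\,du/u$. By~\eqref{eq:doubling} this is at least $cD_\theta(\alpha)^2$ for small $\alpha$.
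\end{proof}

\subsection{Error for the extremal kernels}

The noise can be interpolated with the following accuracy.

\begin{lem}\label{lem:interpolation}
Let $\kappa\in[0,2]$ with $\kappa<p$, and let $n>p$ be an integer. Put $J=1$ if $\kappa\le1$, and $J=2$ otherwise. For $z,h>0$ let $\Pi_{z,h}\xi$ be the polynomial of degree less than $n+J$ which interpolates $\xi$ at $z$ with multiplicity $J$, and at $z+h,\dots,z+nh$. Then, with $C$ independent of $z$ and $h$,
$$
 \E\abs{(\xi-\Pi_{z,h}\xi)(z+uh)}^2\le Ch^{2p}\abs u^{2\kappa},\quad 0<\abs u\le1.
$$
\end{lem}

\begin{proof}
Let $R(u,\tau)$ be the error of the same interpolation, with nodes $0,1,\dots,n$, for the function $u\mapsto e^{-i\tau u}$. By the It\^o isometry the expectation equals $\int\abs{R(u,ht)}^2w(t)^2\,dt$. The remainder formula, applied to real and imaginary parts, gives $\abs{R(u,\tau)}\le C\abs u^J\abs\tau^{n+J}$.

For a second bound, subtract from $e^{-i\tau u}$ its Taylor polynomial of degree $J-1$ at $u=0$. This does not change $R$. The difference is at most $2\abs{\tau u}^\kappa$ for all real $u$, because $J-1\le\kappa\le J$. The basis polynomials for the nodes $1,\dots,n$ are $O(\abs u^J)$. Hence $\abs{R(u,\tau)}\le C\abs{\tau u}^\kappa$ for $\abs u\le1$. The expectation is therefore at most
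$$
 C\abs u^{2\kappa}\int_\R\min\set{\abs{ht}^{2(n+J)},\abs{ht}^{2\kappa}}\abs t^{-1-2p}\,dt.
$$
Since $\kappa<p<n$, the integral is a finite multiple of $h^{2p}$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\beta>1$, and let $B$ be a regular profile of index $0\le\rho<1$. The kernel~\eqref{eq:kernel} belongs to $\K_\beta$ and has $\bast\asymp B$. Under Assumption~\ref{ass:w}, and with $\theta=p/\beta$, there are constants $C,\alpha_0>0$ and linear methods $\fad$ such that
$$
 \E\|f-\fad\|^2\le\int_{\set{b\le\alpha}}\abs f^2\,ds+C\delta^2D_\theta(\alpha)^2
$$
for all $f\in L^2(S)$, $\delta>0$ and $0<\alpha\le\alpha_0$. In particular, for every index function $\varphi$,
$$
 e(\varphi,\delta)^2\le\varphi(\alpha)^2+C\delta^2D_\theta(\alpha)^2 .
$$
\end{thm}

\begin{proof}
The first statement is contained in Proposition~\ref{prop:kernel}. Put $\gamma:=\min\{1,\theta+1/16\}$. Then
$$
 \gamma\kappa_0\le\min\set{1,\theta}(\beta+\eps)+\tfrac18\le p+\tfrac38 .
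$$
Also $\gamma\kappa_0\le2$, and $\gamma\kappa_0<3/2$ if $\beta<3/2$. So we can choose $\kappa\in[0,2]$ with
\begin{equation}\label{eq:kappa}
 \gamma\kappa_0-\tfrac12<\kappa<p,\qquad\text{and}\quad\kappa\le1\ \text{ if }\beta<\tfrac32 .
\end{equation}
We use the interpolation from Lemma~\ref{lem:interpolation} with this $\kappa$. For $s\in I_j$ let $z$ be the point of $Z_j$ nearest to $s$, the smaller one in case of a tie, and put $\zeta(s):=(\Pi_{z,h_j}\xi)(s)$. Put $\zeta:=0$ on $(0,L_{j_0-1})$. Note that $z\ge L_{j-1}$. For $j>j_0$ this holds because $L_{j-1}\in Z_j$. For $j=j_0$ it holds because $N_{j_0}s\ge2>\pi/2$, which forces $N_{j_0}z\ge3\pi/2$. Thus Proposition~\ref{prop:kernel}(ii) applies at every node.

We claim that $\delta\zeta$ is a linear function of the data. At a node $z$ the Cauchy--Schwarz inequality gives, for every $f\in L^2(S)$,
$$
 \int_z^{z+\eta}\abs{bf}\,ds=o\bigl(\eta^{\min\{\beta,3/2\}+1/2}\bigr),\quad\eta\downarrow0.
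$$
Therefore
$$
 \delta\xi(z)=\lim_{\eta\downarrow0}\frac1\eta\int_z^{z+\eta}\gd(s)\,ds.
$$
The derivative $\xi'(z)$ is needed only if $\kappa>1$. In that case $p>1$ and $\beta\ge3/2$ by~\eqref{eq:kappa}, and so
$$
 \delta\xi'(z)=\lim_{\eta\downarrow0}\frac2{\eta^2}\int_z^{z+\eta}\bigl(\gd(s)-\delta\xi(z)\bigr)\,ds .
$$
This proves the claim. We define
\begin{equation}\label{eq:method}
 \fad:=\frac{\gd-\delta\zeta}b\ \text{ on }\set{b>\alpha},\qquad\fad:=0\ \text{ elsewhere}.
\end{equation}
Then
$$
 \E\|f-\fad\|^2=\int_{\set{b\le\alpha}}\abs f^2\,ds+\delta^2\int_{\set{b>\alpha}}\frac{\E\abs{\xi-\zeta}^2}{b^2}\,ds .
$$

The interval $(0,L_{j_0-1})$ contributes at most a constant to the last integral. Where $b>\alpha$ we have $b^{-2}\le\alpha^{2\gamma-2}b^{-2\gamma}$. By Lemma~\ref{lem:interpolation} and Proposition~\ref{prop:kernel}(i), the contribution of $I_j$ is at most
$$
 Ch_j^{2p}\alpha^{2\gamma-2}a_j^{-2\gamma}\int_{I_j}Y^{-2\gamma\eps}X^{2\kappa-2\gamma\kappa_0}\,ds .
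$$
Here $2\gamma\eps\le1/2$ and $2\gamma\kappa_0-2\kappa<1$. So the integral is at most $C\ell(a_j)$ by~\eqref{eq:average}. By~\eqref{eq:aj} we have $h_j^{2p}\asymp(a_jd(a_j))^{2\theta}$. Hence $I_j$ contributes at most
$$
 C\,(a_j/\alpha)^{2-2\gamma}\,V(a_j),
$$
and it contributes nothing unless $a_j>c\alpha$.

If $\gamma=1$, the sum over these $j$ is at most $C\int_{c\alpha}^1V(a)\,da/a$. If $\gamma<1$, then $\gamma>\theta$, and $a^{2-2\gamma}V(a)$ varies regularly at zero with a negative exponent. The terms then grow geometrically from some index on, and their sum is at most $CV(\alpha)$. In both cases~\eqref{eq:doubling} gives the bound $CD_\theta(\alpha)^2$.
\end{proof}

The kernel does not depend on $w$ or $\varphi$. For $0<\rho<1$ the two theorems match. Let $\alpha_\delta$ solve $\varphi(\alpha)=\delta D_\theta(\alpha)$; it tends to zero with $\delta$. For small $\delta$, every kernel in $\K_\beta$ with $\bast\asymp B$ has $e(\varphi,\delta)\ge c\,\varphi(\alpha_\delta)$, and the extremal kernel has $e(\varphi,\delta)\asymp\varphi(\alpha_\delta)$.

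\begin{rem}\label{rem:nozeros}
Let $\rho>0$, so that $B(t+1)\asymp B(t)$. If $b\asymp B$ holds pointwise, then Lemma~\ref{lem:assouad} with unit intervals gives $e(\varphi,\delta)\ge c\min\set{\varphi(\alpha),\delta D(\alpha)}$ for small $\alpha$. So~\eqref{eq:MNH} is of optimal order for such multipliers. In particular, when $0<\rho<1$, the gain in Theorem~\ref{thm:upper} disappears if the extremal multiplier in~\eqref{eq:mult} is replaced by its own decreasing rearrangement, although the noise and the function $D$ stay exactly the same.
\end{rem}

\subsection{Errors proportional to the noise level}

The necessary condition in the next result needs no regularity of $\bast$.

\begin{thm}\label{thm:test}
Suppose that Assumption~\ref{ass:w} holds, and let $\theta=p/\beta$.
\begin{enumerate}
\item[(i)] Let $\beta\ge1$ and $r\in\K_\beta$. If $\liminf_{\delta\to0}e(\varphi,\delta)/\delta<\infty$ for some index function $\varphi$, then
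\begin{equation}\label{eq:test}
 \int_0^\infty t^{2\theta}\,\bast(t)^{2\theta-2}\,dt<\infty .
\end{equation}
\item[(ii)] Let $\beta>1$, and let $B$ be a regular profile which satisfies~\eqref{eq:test} in place of $\bast$. Then there are a kernel $r\in\K_\beta$ with $\bast\asymp B$ and an unbiased linear method $f_0^\delta$ such that
$$
 \E\|f-f_0^\delta\|^2\le C\delta^2\quad\text{for all } f\in L^2(S)\text{ and }\delta>0 .
$$
\end{enumerate}
\end{thm}

\begin{proof}
(i) In~\eqref{eq:general} we divide by $\delta^2$ and let first $\delta$ and then $\alpha$ tend to zero. This gives
$$
 \int_1^\infty\min\{1,s\,\bar b(s)\}^{2\theta}\,\bar b(s)^{-2}\,ds<\infty .
$$
Consider an interval $Q$ from Lemma~\ref{lem:tiling} on which $s\,\bar b(s)\ge1$ somewhere. Then $\abs Q\ge c$, and $s\,\bar b(s)\ge1/2$ on all of $Q$. As $\bar b$ is bounded, $Q$ contributes at least a fixed amount to the integral. So there are only finitely many such intervals, and for large $s$ the integrand equals $s^{2\theta}\bar b(s)^{2\theta-2}$. This forces $\theta>1$. Since $b\le\bar b$, we get $\int_0^\infty s^{2\theta}b(s)^{2\theta-2}\,ds<\infty$. Among subsets of $S$ with a given measure, the integral of $s^{2\theta}$ is smallest for the initial interval. Applying this to the sets $\set{b>a}$ yields~\eqref{eq:test}.

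(ii) The hypothesis forces $\theta>1$. As $B$ decreases, it also gives $t^{2\theta+1}B(t)^{2\theta-2}\le C$. Hence $\rho\le(2\theta-2)/(2\theta+1)<1$, and Theorem~\ref{thm:upper} applies with a bounded function $D_\theta$. Take $\alpha=0$ in~\eqref{eq:method}. Then $f_0^\delta=f+\delta(\xi-\zeta)/b$, and $\E\norm{(\xi-\zeta)/b}^2$ is finite by monotone convergence.
\end{proof}

\begin{rem}
The convolution operator in~(ii) still has non-closed range. The method uses the exact position of the zeros and the stochastic structure of the noise. It is not stable under arbitrary perturbations that are small in $L^2$.
\end{rem}

\section{Operator equations with prescribed decay}\label{sec:examples}

\subsection{Power-type decay}

Let $B(t)=(1+t)^{-m}$ and $\varphi(t)=t^\nu$ with $m,\nu>0$. For $\theta\ge0$ put
$$
 \sigma:=1+\frac1{2m}-\theta\Bigl(1-\frac1m\Bigr)_+ .
$$
Then $V(a)\asymp a^{-2\sigma}$ for small $a$. Balancing $\varphi(\alpha)$ with $\delta D_\theta(\alpha)$ gives the rate
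$$
 \mathcal R_\theta(\delta):=
 \begin{cases}
 \delta^{\nu/(\nu+\sigma)},&\sigma>0,\\
 \delta\sqrt{\log(1/\delta)},&\sigma=0,\\
 \delta,&\sigma<0.
 \end{cases}
$$
The rate provided by~\eqref{eq:MNH} is $\mathcal R_0$.

\begin{cor}
Suppose that Assumption~\ref{ass:w} holds. Let $\beta\ge1$ and $\varphi(t)=t^\nu$, and consider the kernels $r\in\K_\beta$ with $\bast(t)\asymp(1+t)^{-m}$. The following statements hold as $\delta\to0$.
\begin{enumerate}
\item[(i)] Each such kernel satisfies $c\,\mathcal R_{p/\beta}(\delta)\le e(\varphi,\delta)\le C\,\mathcal R_0(\delta)$. For $m\le1$ the two rates coincide.
\item[(ii)] For $m>1$ and each $\theta\in[0,p/\beta]$ with $\theta<p$, some such kernel satisfies $e(\varphi,\delta)\asymp\mathcal R_\theta(\delta)$.
\item[(iii)] Some such kernel satisfies $e(\varphi,\delta)=O(\delta)$ if and only if
$$
 p\,(m-1)>\beta\,(m+\tfrac12).
$$
In that case the error $O(\delta)$ can be achieved uniformly on $L^2(S)$.
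\end{enumerate}
\end{cor}

\begin{proof}
Item~(i) follows from Theorem~\ref{thm:lower} and~\eqref{eq:MNH}. For~(ii) with $\theta>0$, apply Theorems~\ref{thm:lower} and~\ref{thm:upper} to the class $\K_{p/\theta}\subset\K_\beta$. For $\theta=0$, apply Remark~\ref{rem:nozeros} to $b(s)=(1+s^2)^{-m/2}$, whose kernel is an exponentially decaying mixture of centered Gaussians. The inequality in~(iii) is equivalent to~\eqref{eq:test}, so~(iii) follows from Theorem~\ref{thm:test}. Since the inequality is strict, for $\beta=1$ we may apply Theorem~\ref{thm:test}(ii) with a slightly larger $\beta$.
\end{proof}

Letting $\beta\to\infty$ in~(i) shows that the exponent in $\mathcal R_0$ cannot be improved for any kernel which decays faster than all powers.

\begin{xmpl}[decay of the Laplace kernel]
Let $m=2$ and $\nu=1$, so that~\eqref{eq:MNH} gives the rate $\delta^{4/9}$. For $p=1$, each exponent in $[4/9,4/7)$ is the minimax exponent of some kernel in $\K_1$, and no kernel has an exponent above $4/7$. Kernels with error $O(\delta)$ exist exactly when $p>5/2$.
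\end{xmpl}

\subsection{Comparison with the final value problem}

After normalization, the backward heat equation on the line has the multiplier $b(s)=e^{-s^2}$, cf.~\cite[\S~4.2]{MNH}. Here $d(\alpha)=\sqrt{\log(1/\alpha)}$, and for small $\alpha$ we have $\alpha\le b\le e^2\alpha$ on the interval $(d(\alpha)-1/d(\alpha),d(\alpha))$. Lemma~\ref{lem:assouad} with $\alpha=\delta^2$ gives $e(\varphi,\delta)\ge c\,\varphi(\delta^2)$ for small $\delta$. Sobolev smoothness of $x$ corresponds to logarithmic index functions. Under such smoothness the error therefore decays only logarithmically, whatever the value of $p$.

This behavior is not a consequence of the rearrangement. The profile $B(t)=e^{-t^2}$ passes the test~\eqref{eq:test} exactly when $\theta>1$. Theorem~\ref{thm:test}, with $\beta=1$ in part~(i) and $1<\beta<p$ in part~(ii), gives the following result.

\begin{cor}
Suppose that Assumption~\ref{ass:w} holds. There is a kernel $r\in\K_1$ with $\bast(t)\asymp e^{-t^2}$ for which all $x\in L^2(\R)$ can be recovered from~\eqref{eq:conv} with root mean square error at most $C\delta$ if and only if $p>1$.
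\end{cor}

\end{document}
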